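\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\X{\mathbf{X}}
\def\aL{\hat a^{\rm Lasso}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for the De-biased Lasso in High-dimensional Sparse Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the transition matrix of a large vector autoregression (VAR) are often built from the de-biased Lasso. Zhu and Liu (2020) showed that this estimator is asymptotically normal in sparse Gaussian VAR models and that its standard error can be estimated consistently. Their proof rests on imported deviation bounds, a sparse Riesz condition, a continuity argument along the Lasso path and the martingale central limit theorem. In this article, we derive the same theorem from two elementary facts, both proved in full. The first is a bound on the moment generating function of a Gaussian inner product, which supplies the normal limit as well as all the concentration. The second is a consequence of the optimality conditions of the Lasso, which controls its error and its support size together. No sparse eigenvalue, covering argument or central limit theorem is used. With three textbook results added, the argument also justifies the residual and wild bootstrap, under a weaker sparsity condition than before.
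\end{abstract}

\noindent{\it Keywords:} Bootstrap, De-biased Lasso, Exponential martingale, High-dimensional time series, Support size

\section{Introduction}

Vector autoregression (VAR) models describe how a collection of time series depends on its own past. An entry of the transition matrix measures how much one series helps to predict another, so a confidence interval for that entry gives a test of Granger causality. When the series outnumber the observations, such intervals have to be built from regularized estimators.

Estimation in this setting is well understood. Basu and Michailidis (2015) obtained error bounds for the Lasso from spectral measures of stability and a discretization of the set of sparse vectors. Kock and Callot (2015) instead verified the restricted eigenvalue condition by comparing the sample and population covariance matrices entry by entry, a device found in van de Geer and B\"uhlmann (2009).

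For inference, Zhang and Zhang (2014) and van de Geer et al.\ (2014) corrected the bias of the Lasso in linear regression, and Dezeure et al.\ (2017) bootstrapped the corrected estimator. Versions for time series were studied by Neykov et al.\ (2018), Zheng and Raskutti (2019), Krampe et al.\ (2021) and Adamek et al.\ (2023), among others. Zhu and Liu (2020) treated the Gaussian VAR(1) model. Their main result, Theorem 2, states that the de-biased Lasso is asymptotically normal and that the residual variance, corrected for the number of selected variables, is consistent. Their Theorem 4 is its bootstrap counterpart.

The shortest proof of the main result that we can assemble from the existing literature has four parts. It needs a concentration inequality for quadratic forms, an oracle inequality for the Lasso, a bound on the number of selected variables, and a central limit theorem for dependent summands. The third part passes through the sparse eigenvalues of the design. Since the order of the relevant sparse eigenvalue is the very quantity to be bounded, a further argument is required: continuity of the Lasso path in Zhang and Huang (2008) and Zhu and Liu (2020), or sublinearity of sparse eigenvalues in Belloni and Chernozhukov (2013). Zheng and Raskutti (2019), the closest other work, do without this part, but they use a different variance estimator and do not study the bootstrap.

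We show that the third and fourth parts follow in a few lines from the proofs of the first two. The contributions are as follows.

First, we count the selected variables with the population covariance matrix $\Sigma$. If $\delta$ is the error of the Lasso and $\hat\Sigma$ is the sample covariance matrix, then $\hat\Sigma\delta$ is large at every selected coordinate. The $\ell_1$ error bound shows that the same is true of $\Sigma\delta$. The operator norm of $\Sigma$, unlike that of $\hat\Sigma$, is bounded, and the count takes one line.

Second, we obtain the normal limit from the bound that gives concentration. The leading term has conditionally Gaussian increments, so its characteristic function satisfies an exact identity. That identity involves only an exponential moment of a quadratic form, which has already been bounded. No truncation, stopping time or Lindeberg condition is needed.

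Third, we treat the bootstrap through the $\ell_4$ norms of the columns of the design instead of its largest entry. With a suitable bootstrap penalty, this removes a factor $\sqrt{\log p}$ from the sparsity condition of Zhu and Liu (2020).

\textbf{Notation}. For a vector, $\|\cdot\|_r$ is the $\ell_r$ norm and $\|\cdot\|_0$ is the number of non-zero entries. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, and $\Lambda_{\min}$ and $\Lambda_{\max}$ are the extreme eigenvalues. The $j$th column of $\X$ is $X_j$, and $\X_{-j}$ consists of the other columns. The imaginary unit is $\iota$. Limits are taken as $n\to\infty$ with $p\to\infty$, and the model and the indices $i,j$ may depend on $n$. We put $\rho:=\sqrt{\log(p)/n}$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

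\section{Methods}

Let $\{\mathbf y_t\}$ be the stationary solution of
\[
\mathbf y_t=A\mathbf y_{t-1}+\mathbf e_t ,
\]
where $A=(a_{ij})$ is a $p\times p$ matrix of spectral radius less than one and the $\mathbf e_t$ are independent $\mathcal N_p(\mathbf 0,\Sigma_{\mathbf e})$ vectors. We observe $\mathbf y_0,\dots,\mathbf y_n$. With $\X=(\mathbf y_0,\dots,\mathbf y_{n-1})^\T$, $Y_i=(y_{i1},\dots,y_{in})^\T$ and $\varepsilon_i=(e_{i1},\dots,e_{in})^\T$, the $i$th equation reads
\[
Y_i=\X a_i+\varepsilon_i ,
\]
where $a_i^\T$ is the $i$th row of $A$. Write $s_i=\|a_i\|_0$, $\sigma_i^2={\rm Var}(e_{it})$, $\hat\Sigma=\X^\T\X/n$ and $\Sigma=E\hat\Sigma$.

\subsection{De-biased Lasso}

The Lasso and the nodewise Lasso are any minimizers
\begin{align*}
\aL_i&\in\mathop{\rm argmin}_{\alpha}\{\|Y_i-\X\alpha\|_2^2/n+2\lambda\|\alpha\|_1\},\\
\hat\gamma_j&\in\mathop{\rm argmin}_{\gamma}\{\|X_j-\X_{-j}\gamma\|_2^2/n+2\lambda_j\|\gamma\|_1\}.
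\end{align*}
Their residuals are $\hat\varepsilon_i=Y_i-\X\aL_i$ and $\hat Z_j=X_j-\X_{-j}\hat\gamma_j$, and $\hat s_i=\|\aL_i\|_0$. The population version of the second regression has coefficient $\gamma_j=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$, sparsity $q_j=\|\gamma_j\|_0$, residual $Z_j=X_j-\X_{-j}\gamma_j$ and residual variance $\tau_j^2=E\|Z_j\|_2^2/n$.

The Karush-Kuhn-Tucker (KKT) conditions for $\hat\gamma_j$ say that $\X_{-j}^\T\hat Z_j/(n\lambda_j)$ is a subgradient of $\|\cdot\|_1$ at $\hat\gamma_j$. Therefore
\begin{equation}\label{eq:node}
\|\X_{-j}^\T\hat Z_j\|_\infty\le n\lambda_j,\qquad
\hat Z_j^\T X_j=\|\hat Z_j\|_2^2+n\lambda_j\|\hat\gamma_j\|_1 .
\end{equation}
The de-biased Lasso, its standard error and the variance estimator are
\begin{equation}\label{eq:def}
\hat a_{ij}=\aL_{ij}+\frac{\hat Z_j^\T\hat\varepsilon_i}{\hat Z_j^\T X_j},\qquad
s.e._{ij}=\frac{\sigma_i\|\hat Z_j\|_2}{\hat Z_j^\T X_j},\qquad
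\hat\sigma_i^2=\frac{\|\hat\varepsilon_i\|_2^2}{n-\hat s_i}.
\end{equation}
Zhu and Liu (2020) define $\hat a_{ij}$ through an approximate inverse of $\hat\Sigma$. The two definitions agree, because the last expression in \eqref{eq:node} is their $n\hat\tau_j^2$.

Put $\delta=\aL_i-a_i$. Substituting $\hat\varepsilon_i=\varepsilon_i-\X\delta$ into \eqref{eq:def} and using \eqref{eq:node} gives the inequality of Zhang and Zhang (2014),
\begin{equation}\label{eq:debias}
\big|\hat Z_j^\T X_j(\hat a_{ij}-a_{ij})-\hat Z_j^\T\varepsilon_i\big|
=|\hat Z_j^\T\X_{-j}\delta_{-j}|\le n\lambda_j\|\delta\|_1 .
\end{equation}

\subsection{Bootstrap de-biased Lasso}

Let $\tilde\varepsilon_i$ be $\hat\varepsilon_i$ minus its average, and let $\sigma_i^{*2}=\|\tilde\varepsilon_i\|_2^2/n$. The residual bootstrap draws the entries of $\varepsilon_i^*$ independently and uniformly from those of $\tilde\varepsilon_i$. The wild bootstrap sets $\varepsilon_{it}^*=W_t\tilde\varepsilon_{it}$, where the $W_t$ are i.i.d.\ and independent of the data, with a fixed law satisfying $EW_t=0$, $EW_t^2=1$ and $EW_t^4<\infty$. In both cases the design is kept, and the response is
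\[
Y_i^*=\X\aL_i+\varepsilon_i^* .
\]
This centering at the Lasso is the one in Dezeure et al.\ (2017), and in the statement and proof of Theorem 4 of Zhu and Liu (2020).

Repeating the construction of Section 2.1 on $(Y_i^*,\X)$, with a penalty $\lambda^*$ in place of $\lambda$, gives $\hat a_i^{\rm Lasso*}$, $\hat\varepsilon_i^*$, $\hat s_i^*$, $\hat a_{ij}^*$ and $\hat\sigma_i^*$. We set $s.e._{ij}^*=\sigma_i^*\|\hat Z_j\|_2/(\hat Z_j^\T X_j)$, and write $P^*$ and $E^*$ for probability and expectation given the data.

\section{Theoretical results}

\subsection{Asymptotic distribution of the de-biased Lasso}\label{sec:dbl}

Let $f(\omega)=\sum_{h\in\mathbb Z}E(\mathbf y_{h}\mathbf y_0^\T)e^{-\iota h\omega}$, which is $2\pi$ times the spectral density. We work under three assumptions.

\begin{assumption}\label{ap:K}
For a constant $K\ge1$, we have $\sup_\omega\Lambda_{\max}(f(\omega))\le K$, $\Lambda_{\min}(\Sigma)\ge1/K$ and $\sigma_i^2\ge1/K$.
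\end{assumption}

\begin{assumption}\label{ap:lambda}
$\lambda\asymp\rho$ and $\lambda_j\asymp\rho$, with constants large enough that, with probability tending to one,
\begin{equation}\label{eq:noise}
\|\X^\T\varepsilon_i\|_\infty\le n\lambda/2,\qquad \|\X_{-j}^\T Z_j\|_\infty\le n\lambda_j/2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{ap:s}
$(1+s_i+q_j)\log(p)/\sqrt n=o(1)$.
\end{assumption}

These are the conditions of Zhu and Liu (2020) with their conventions written out. Assumption \ref{ap:K} says that the stability constants of Basu and Michailidis (2015) do not degenerate as $n$ grows, which Zhu and Liu use throughout (see their Propositions 3--5). In Assumption \ref{ap:lambda}, they secure the two inequalities in \eqref{eq:noise} by the lower bound on $\lambda$ in their Theorem 1(b) and by the choice of $\lambda_j$ in the proof of their Proposition 2. Proposition \ref{prop:mgf} below shows that the constant $20K^3$ is always large enough, and Section \ref{sec:small} shows that the theorem fails if the constants are unrestricted. Assumption \ref{ap:s} combines their two sparsity conditions, with sparsity levels counted as at least one. We need it only for the row and column of interest.

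\begin{proposition}\label{prop:mgf}
Under Assumption \ref{ap:K}, the numbers $\sigma_i^2$ and $\tau_j^2$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. For $U,V\in\{X_1,\dots,X_p,\varepsilon_i,Z_j\}$, the variable $\Delta_{UV}=U^\T V-E(U^\T V)$ satisfies
\begin{equation}\label{eq:mgf}
E\exp(\theta\Delta_{UV})\le\exp(4K^6n\theta^2),\qquad|\theta|\le1/(4K^3).
\end{equation}
If also $\rho\le1$, then with probability tending to one,
\begin{equation}\label{eq:max}
\max_{U,V}|\Delta_{UV}|/n\le10K^3\rho ,
\end{equation}
and on this event \eqref{eq:noise} holds for all $\lambda,\lambda_j\ge20K^3\rho$.
\end{proposition}

The next proposition is deterministic. It serves the Lasso, the nodewise Lasso and the bootstrap Lasso alike.

\begin{proposition}\label{prop:lasso}
Let $\mathbf D$ be an $n\times d$ matrix, let $\Gamma$ be a symmetric matrix with eigenvalues in $[1/K,K]$, and put $r=\|\mathbf D^\T\mathbf D/n-\Gamma\|_\infty$. Let $Y=\mathbf D\beta+\xi$ with $\|\beta\|_0=s$, let $\mu>0$, and suppose that
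\[
\|\mathbf D^\T\xi\|_\infty\le n\mu/2,\qquad128Ksr\le1 .
\]
Then every minimizer $\hat\beta$ of $\|Y-\mathbf Db\|_2^2/n+2\mu\|b\|_1$ satisfies
\[
\|\hat\beta-\beta\|_1\le32Ks\mu,\quad
\|\mathbf D(\hat\beta-\beta)\|_2^2/n\le48Ks\mu^2,\quad
\|\hat\beta\|_0\le1024K^2s .
\]
\end{proposition}

The first two bounds are standard, and we prove them by the entrywise comparison of van de Geer and B\"uhlmann (2009). The point of the proposition is that the third comes with them. Counting selected variables from the KKT conditions goes back at least to Meinshausen and Yu (2009) and Bickel et al.\ (2009), who use eigenvalues of the sample matrix. The closest precedents we know for using the population matrix are van de Geer (2016, Section 4), where the KKT conditions are rewritten in terms of it, and van de Geer (2018, Lemma 11.2), where the active variables of the noiseless population Lasso are counted.

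\begin{theorem}[Zhu and Liu, 2020, Theorem 2]\label{thm:dbl}
Under Assumptions \ref{ap:K}--\ref{ap:s},
\[
(\hat a_{ij}-a_{ij})/s.e._{ij}\stackrel d\to\mathcal N(0,1)
\qquad\text{and}\qquad
\hat\sigma_i/\sigma_i\stackrel P\to1 .
\]
\end{theorem}

\begin{remark}
The computation behind \eqref{eq:mgf} is the usual one for weighted chi-squared variables, as in Laurent and Massart (2000). The exponential identity in our proof of Theorem \ref{thm:dbl} is also classical. An approximate form of it underlies the martingale central limit theorem of Brown (1971). Here the identity is exact and \eqref{eq:mgf} supplies the integrability, so the general theorem can be bypassed.
\end{remark}

Theorem \ref{thm:dbl} justifies the normal confidence interval for $a_{ij}$, with $\hat\sigma_i$ substituted for $\sigma_i$ in the standard error.

\subsection{Asymptotic distribution of the bootstrap de-biased Lasso}\label{sec:bdbl}

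\begin{assumption}\label{ap:bt}
$\lambda^*/\rho\to\infty$ and $s_i\lambda^*\sqrt{\log p}=o(1)$.
\end{assumption}

Zhu and Liu (2020) take $\lambda^*\asymp\log(p)/\sqrt n$ and require $s_i(\log p)^{3/2}/\sqrt n=o(1)$, which is a special case. Under Assumption \ref{ap:s} alone, Assumption \ref{ap:bt} holds whenever $\lambda^*/\rho$ diverges slowly enough.

\begin{theorem}\label{thm:bdbl}
Under Assumptions \ref{ap:K}--\ref{ap:bt}, for both the residual and the wild bootstrap,
\[
\sup_x\big|P^*\{(\hat a_{ij}^*-\aL_{ij})/s.e._{ij}^*\le x\}-\Phi(x)\big|\stackrel P\to0 ,
\]
where $\Phi$ is the standard normal distribution function. Moreover, for every $\epsilon>0$,
\[
P^*(|\hat\sigma_i^*/\sigma_i^*-1|>\epsilon)\stackrel P\to0 .
\]
\end{theorem}

Theorem \ref{thm:bdbl} contains Theorem 4 of Zhu and Liu (2020). It shows that the bootstrap intervals need no more sparsity than the normal intervals.

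\section{Conclusion}

The validity of the de-biased Lasso in a sparse Gaussian VAR model follows from one moment generating function and the KKT conditions. The dependence structure enters only through a bound on the spectral density and the independence of each innovation from the past. Our proof of the normal limit relies on Gaussian innovations, as assumed by Zhu and Liu (2020), and it does not recover the non-Gaussian results of Zheng and Raskutti (2019) or Adamek et al.\ (2023). Proposition \ref{prop:lasso} makes no distributional assumption and can be used in those settings. We have not tried to optimize the constants.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. {\it J. Econometrics} 235, 1114--1143.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. {\it Ann. Statist.} 43, 1535--1567.

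Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. {\it Bernoulli} 19, 521--547.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} 37, 1705--1732.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Brown, B. M. (1971). Martingale central limit theorems. {\it Ann. Math. Statist.} 42, 59--66.

B\"uhlmann, P. and van de Geer, S. (2011). {\it Statistics for High-Dimensional Data}. Springer.

Dezeure, R., B\"uhlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. {\it TEST} 26, 685--719.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. {\it J. Econometrics} 186, 325--344.

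Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. {\it Bernoulli} 27, 1441--1466.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28, 1302--1338.

Meinshausen, N. and Yu, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. {\it Ann. Statist.} 37, 246--270.

Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. {\it Statist. Sci.} 33, 427--443.

van de Geer, S. (2016). Worst possible sub-directions in high-dimensional models. {\it J. Multivariate Anal.} 146, 248--260. Section numbers refer to arXiv:1403.7023.

van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

van de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. {\it Electron. J. Stat.} 3, 1360--1392.

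van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.} 42, 1166--1202.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. {\it Ann. Statist.} 36, 1567--1594.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76, 217--242.

Zheng, L. and Raskutti, G. (2019). Testing for high-dimensional network parameters in auto-regressive models. {\it Electron. J. Stat.} 13, 4977--5043.

Zhu, K. and Liu, H. (2020). Confidence intervals for parameters in high-dimensional sparse vector autoregression. arXiv:2009.09462.

\endgroup

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of the theoretical results}

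We drop the subscripts $i$ and $j$ from $\varepsilon_i$, $\sigma_i$, $s_i$, $Z_j$, $\tau_j$, $\gamma_j$, $q_j$ and their estimated and bootstrap versions. Thus $\varepsilon_t$ and $Z_t$ now denote the $t$th entries of $\varepsilon$ and $Z$.

\subsection{Proofs of the results in Section \ref{sec:dbl}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:mgf}}]
For $c\in\mathbb R^n$ and $v\in\mathbb R^p$,
\[
{\rm Var}(c^\T\X v)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tc_te^{\iota t\omega}\Big|^2v^\T f(\omega)v\,d\omega\le K\|c\|_2^2\|v\|_2^2 .
\]
In particular, $\Lambda_{\max}(\Sigma)\le K$ and $\sigma^2\le\Sigma_{ii}\le K$. Write $Z=\X v$ with $v_j=1$ and $v_{-j}=-\gamma$. Then
\[
1/K\le\|v\|_2^2/K\le v^\T\Sigma v=\tau^2\le\Sigma_{jj}\le K .
\]
This proves the first claim. It also shows that the covariance matrix of each of the $p+2$ vectors has operator norm at most $K^3$.

The pair $(U,V)$ is centered Gaussian, so it has the law of $(B\zeta,C\zeta)$, where $\zeta\sim\mathcal N_{2n}(\mathbf 0,I)$ and $B,C$ have operator norm at most $K^{3/2}$. Diagonalizing the symmetric part of $B^\T C$ shows that $\Delta_{UV}$ has the law of $\sum_{k=1}^{2n}\nu_k(\zeta_k^2-1)$ with $|\nu_k|\le K^3$. Now \eqref{eq:mgf} follows from
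\[
Ee^{x(\zeta_k^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2},\qquad|x|\le1/4 .
\]
Markov's inequality with $\theta=\pm\rho/(4K^3)$ gives $P(|\Delta_{UV}|>10K^3n\rho)\le2p^{-9/4}$, and a union bound over $(p+2)^2$ pairs gives \eqref{eq:max}. The last claim holds because $E(\X^\T\varepsilon)=0$ and $E(\X_{-j}^\T Z)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lasso}}]
Let $S$ be the support of $\beta$, and put
\[
\delta=\hat\beta-\beta,\qquad L=\|\delta\|_1,\qquad g=\mathbf D^\T\mathbf D\delta/n,\qquad h=\Gamma\delta ,
\]
so that $\|h-g\|_\infty\le rL$. The KKT conditions read $g=\mathbf D^\T\xi/n-\mu\kappa$, where $\kappa$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Hence
\begin{equation}\label{eq:kkt}
\|g\|_\infty\le3\mu/2,\qquad g_k\,{\rm sign}(\hat\beta_k)\le-\mu/2\quad\text{if }\hat\beta_k\ne0 .
\end{equation}
Since $\delta_k=\hat\beta_k$ outside $S$,
\begin{equation}\label{eq:cone}
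0\le\|\mathbf D\delta\|_2^2/n=\delta^\T g\le\tfrac32\mu\|\delta_S\|_1-\tfrac12\mu\|\delta_{S^c}\|_1 .
\end{equation}
Thus $L\le4\|\delta_S\|_1\le4\sqrt s\|\delta\|_2$, and
\[
L^2\le16Ks\,\delta^\T h\le16KsL(3\mu/2+rL)\le24Ks\mu L+L^2/8 .
\]
This gives $L\le32Ks\mu$, and then \eqref{eq:cone} gives the second bound. It also gives $\|h-g\|_\infty\le\mu/4$. By \eqref{eq:kkt}, we have $\|h\|_\infty\le2\mu$, and $|h_k|\ge\mu/4$ whenever $\hat\beta_k\ne0$. Therefore
\[
\|\hat\beta\|_0\,\mu^2/16\le\|h\|_2^2=\delta^\T\Gamma^2\delta\le K\delta^\T h\le2K\mu L\le64K^2s\mu^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dbl}}]
Step 1 treats the two Lasso fits and the variance estimator. Step 2 isolates the leading term, and Step 3 finds its limit.

\textit{Step} 1. Let $\delta=\aL_i-a_i$ and $\eta=\hat\gamma-\gamma$. By \eqref{eq:max} and Assumption \ref{ap:s}, $(s+q)\|\hat\Sigma-\Sigma\|_\infty=o_p(1)$. Together with \eqref{eq:noise}, this shows that Proposition \ref{prop:lasso} applies, with probability tending to one, to $(\mathbf D,\Gamma,\xi)=(\X,\Sigma,\varepsilon)$ and to $(\X_{-j},\Sigma_{-j,-j},Z)$. It yields
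\begin{equation}\label{eq:rates}
\begin{gathered}
\|\delta\|_1=O_p(s\rho),\qquad\|\eta\|_1=O_p(q\rho),\qquad\hat s=O_p(s),\\
\|\hat\varepsilon-\varepsilon\|_2+\|\hat Z-Z\|_2=o_p(\sqrt n).
\end{gathered}
\end{equation}
By \eqref{eq:max} with $U=V$ and the triangle inequality,
\begin{equation}\label{eq:norms}
\|\hat\varepsilon\|_2/\sqrt n=\sigma+o_p(1),\qquad\|\hat Z\|_2/\sqrt n=\tau+o_p(1).
\end{equation}
Since $\hat s=o_p(n)$, we conclude that $\hat\sigma/\sigma\to1$ in probability.

\textit{Step} 2. We have $\hat Z^\T\varepsilon=Z^\T\varepsilon-\eta^\T\X_{-j}^\T\varepsilon$. Hence \eqref{eq:debias}, \eqref{eq:noise} and \eqref{eq:rates} give
\[
\big|\hat Z^\T X_j(\hat a_{ij}-a_{ij})-Z^\T\varepsilon\big|
\le n\lambda_j\|\delta\|_1+n\lambda\|\eta\|_1=O_p\{(s+q)\log p\}=o_p(\sqrt n).
\]
Divide by $\sigma\|\hat Z\|_2$ and use \eqref{eq:norms} to get
\[
\frac{\hat a_{ij}-a_{ij}}{s.e._{ij}}=\{1+o_p(1)\}M+o_p(1),\qquad M:=\frac{Z^\T\varepsilon}{\sigma\tau\sqrt n}.
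\]

\textit{Step} 3. Fix $u\in\mathbb R$ and put $G=u^2(\|Z\|_2^2-n\tau^2)/(2n\tau^2)$. Then $EG=0$, so $Ee^G\ge1$. For large $n$, \eqref{eq:mgf} with $\theta=u^2/(n\tau^2)$ gives $Ee^{2G}\le\exp(4K^8u^4/n)$. Consider
\[
e^{\iota uM+G+u^2/2}=\prod_{t=1}^n\exp\Big(\frac{\iota uZ_t\varepsilon_t}{\sigma\tau\sqrt n}+\frac{u^2Z_t^2}{2n\tau^2}\Big).
\]
Given $\mathbf y_0,\dots,\mathbf y_{t-1}$, the first $t-1$ factors and $Z_t$ are fixed, while $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. So the $t$th factor has conditional mean one. All partial products are bounded in modulus by the integrable variable $e^{G+u^2/2}$. Successive conditioning therefore gives $Ee^{\iota uM+G}=e^{-u^2/2}$, and
\[
\big|Ee^{\iota uM}-e^{-u^2/2}\big|^2=\big|E\{e^{\iota uM}(1-e^G)\}\big|^2\le E(1-e^G)^2\le Ee^{2G}-1\to0 .
\]
Hence $M\stackrel d\to\mathcal N(0,1)$, which completes the proof.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:bdbl}}

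Besides Lyapunov's central limit theorem for independent summands, we use two textbook inequalities. The first is Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $\zeta$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:gauss}
P\{F(\zeta)>EF(\zeta)+x\}\le e^{-x^2/(2\ell^2)},\qquad x>0 .
\end{equation}
The second is Nemirovski's inequality (B\"uhlmann and van de Geer, 2011, Lemma 14.24), which Zhu and Liu (2020) also use: for independent centered random vectors $\psi_1,\dots,\psi_n$ in $\mathbb R^p$,
\begin{equation}\label{eq:nem}
E\Big\|\sum_t\psi_t\Big\|_\infty\le\sqrt{8\log(2p)}\;E\max_k\Big(\sum_t\psi_{tk}^2\Big)^{1/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bdbl}}]
The symbols $O_p$ and $o_p$ refer to the joint law of the data and the resampling. This suffices, because $R_n=o_p(1)$ implies $P^*(|R_n|>\epsilon)\to0$ in probability, by Markov's inequality. Step 1 bounds fourth moments. Step 2 reduces the statistic to its leading term and treats the variance estimator. Step 3 finds the limit.

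\textit{Step} 1. Each $X_k$ has the law of $B\zeta$ for some $B$ of operator norm at most $\sqrt K$. The function $\zeta\mapsto\|B\zeta\|_4$ is $\sqrt K$-Lipschitz and has mean at most $(3K^2n)^{1/4}$. By \eqref{eq:gauss} and Assumption \ref{ap:s}, with probability at least $1-1/p$,
\[
\max_k\|X_k\|_4\le(3K^2n)^{1/4}+2\sqrt{K\log p}=O(n^{1/4}).
\]
We have $\|\X\delta\|_4\le\|\delta\|_1\max_k\|X_k\|_4$, and likewise for $\eta$. By \eqref{eq:rates}, the norms $\|\delta\|_1$ and $\|\eta\|_1$ and the average of $\hat\varepsilon$ are all $o_p(1)$. Hence
\begin{equation}\label{eq:l4}
\|\tilde\varepsilon-\varepsilon\|_4+\|\hat Z-Z\|_4=o_p(n^{1/4}),\qquad\sigma^*=\sigma+o_p(1).
\end{equation}
Since $E\|\varepsilon\|_4^4$ and $E\|Z\|_4^4$ are $O(n)$, both $\|\tilde\varepsilon\|_4^4$ and $\|\hat Z\|_4^4$ are $O_p(n)$. So is $E^*\|\varepsilon^*\|_4^4$, which equals $\|\tilde\varepsilon\|_4^4$ for the residual bootstrap and $E(W_1^4)\|\tilde\varepsilon\|_4^4$ for the wild bootstrap.

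\textit{Step} 2. By \eqref{eq:nem} and the Cauchy-Schwarz inequality,
\[
E^*\|\X^\T\varepsilon^*\|_\infty\le\sqrt{8\log(2p)}\,\max_k\|X_k\|_4\,E^*\|\varepsilon^*\|_4=O_p(n\rho)=o_p(n\lambda^*).
\]
Also $\hat s\|\hat\Sigma-\Sigma\|_\infty=o_p(1)$ by \eqref{eq:rates}. So Proposition \ref{prop:lasso} applies, with probability tending to one, to $\beta=\aL_i$, $\xi=\varepsilon^*$ and $\mu=\lambda^*$. For $\delta^*=\hat a_i^{\rm Lasso*}-\aL_i$, it gives
\[
\|\delta^*\|_1=O_p(s\lambda^*),\qquad\|\X\delta^*\|_2^2/n=O_p(s\lambda^{*2})=o_p(1),\qquad\hat s^*=O_p(s).
\]
The variable $\|\varepsilon^*\|_2^2/n$ has conditional mean $\sigma^{*2}$ and conditional variance at most $E^*\|\varepsilon^*\|_4^4/n^2=o_p(1)$. Since $\hat\varepsilon^*=\varepsilon^*-\X\delta^*$, we obtain $\hat\sigma^*/\sigma^*=1+o_p(1)$.

Inequality \eqref{eq:debias} holds for the bootstrap sample, and $n\lambda_j\|\delta^*\|_1=o_p(\sqrt n)$ by Assumption \ref{ap:bt}. Therefore
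\[
\frac{\hat a_{ij}^*-\aL_{ij}}{s.e._{ij}^*}=\frac{\hat Z^\T\varepsilon^*}{\sigma^*\|\hat Z\|_2}+o_p(1).
\]

\textit{Step} 3. Given the data, the terms $\hat Z_t\varepsilon_t^*$ are independent and centered. Also $\sigma^{*2}\|\hat Z\|_2^2=n\sigma^2\tau^2+o_p(n)$. By Lyapunov's theorem, applied along almost surely convergent subsequences, it suffices to show that
\begin{equation}\label{eq:lyap}
\sum_tE^*(\hat Z_t\varepsilon_t^*)^2=n\sigma^2\tau^2+o_p(n),\qquad\sum_tE^*(\hat Z_t\varepsilon_t^*)^4=o_p(n^2).
\end{equation}
For the residual bootstrap, the two sums are $\sigma^{*2}\|\hat Z\|_2^2$ and $\|\hat Z\|_4^4\|\tilde\varepsilon\|_4^4/n=O_p(n)$, so \eqref{eq:lyap} holds.

For the wild bootstrap, they are $\|\hat w\|_2^2$ and $E(W_1^4)\|\hat w\|_4^4$, where $\hat w_t=\hat Z_t\tilde\varepsilon_t$. Put $w_t=Z_t\varepsilon_t$. By \eqref{eq:l4},
\[
\|\hat w-w\|_4\le\|\hat w-w\|_2\le\|\hat Z-Z\|_4\|\tilde\varepsilon\|_4+\|Z\|_4\|\tilde\varepsilon-\varepsilon\|_4=o_p(\sqrt n).
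\]
The terms of $\|w\|_2^2-\sigma^2\|Z\|_2^2=\sum_tZ_t^2(\varepsilon_t^2-\sigma^2)$ are centered and uncorrelated, each with variance $6\sigma^4\tau^4$. Thus $\|w\|_2^2=n\sigma^2\tau^2+o_p(n)$. Finally, $E\|w\|_4^4=9n\sigma^4\tau^4$. The triangle inequality now gives \eqref{eq:lyap}.
\end{proof}

\section{Necessity of a lower bound on the tuning constant}\label{sec:small}

The prediction error of the Lasso is known to deteriorate when the penalty is too small (Bellec, 2018). The following example, which is not used above, shows that Theorem \ref{thm:dbl} can fail as well. Thus the condition $\lambda\asymp\rho$ has to be read with a sufficiently large constant.

Take $A=0$, $\Sigma_{\mathbf e}=I$, $p=n^2$, $(i,j)=(1,2)$, $\lambda=\rho/4$ and $\lambda_2=20\rho$. Assumptions \ref{ap:K} and \ref{ap:s} hold with $K=1$, and $\varepsilon,X_2,\dots,X_p$ are independent standard Gaussian vectors. By Propositions \ref{prop:mgf} and \ref{prop:lasso}, $\hat Z=X_2$ with probability tending to one. Let $R$ be the residual of the Lasso of $Y_1=\varepsilon$ on $\X_{-2}$ with penalty $\lambda$.

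The variables $z_k=X_k^\T\varepsilon/\|\varepsilon\|_2$, $k\ge3$, are independent standard normal. The number of them that exceed $2\lambda\sqrt n=\sqrt{\log p}/2$ is binomial with mean $n^{7/4+o(1)}$. With probability tending to one, we can therefore take $J$ to be the set of the first $n$ such indices. Let $\alpha$ vanish outside $J$, and on $J$ let all its entries equal
\[
c=\frac{\|\varepsilon\|_2}{2\sum_{k\in J}z_k}\le\frac{1+o_p(1)}{4n\lambda}.
\]
Then $\X\alpha=\varepsilon/2+cH$, where $H$ is the component of $\sum_{k\in J}X_k$ orthogonal to $\varepsilon$. Given $\varepsilon$ and the $z_k$, the mean of $\|H\|_2^2$ is $n(n-1)$, so $c^2\|H\|_2^2/n=O_p(1/\log p)$. Evaluating the Lasso objective at $\alpha$ gives
\[
\|R\|_2^2/n\le\|\varepsilon\|_2^2/(4n)+c^2\|H\|_2^2/n+2\lambda cn\le3/4+o_p(1).
\]

Since $X_2$ is independent of $R$, we have $X_2^\T R=\|R\|_2N$ with $N\sim\mathcal N(0,1)$. Hence $|X_2^\T R|<n\lambda$ with probability tending to one. On this event the reduced fit satisfies the KKT conditions of the full problem, strictly in the second coordinate. All Lasso solutions have the same residual, so $\hat\varepsilon=R$ and $\aL_{12}=0$. Consequently, with probability tending to one,
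\[
|\hat a_{12}-a_{12}|/s.e._{12}=|X_2^\T R|/\|X_2\|_2\le\{\sqrt3/2+o_p(1)\}|N| ,
\]
which rules out a standard normal limit.

\end{document}
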